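# The Cost of Censoring in Wasserstein Generative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generator for survival data can be trained by matching, in Wasserstein distance, the Kaplan–Meier estimate of the joint law of the predictors and the event time. We ask what accuracy is possible under arbitrarily heavy censoring, and whether the Kaplan–Meier weights deliver it. For $p\ge2$ bounded predictors, we determine the minimax risk up to absolute constants. The result covers every sample size, every law of independent censoring, and event times with bounded support or exponential tails. It requires no smoothness. The risk is attained by a generator without tuning parameters, which sorts the subjects along a space-filling curve and returns the first uncensored record after the query. The Kaplan–Meier estimate can be worse by a power of $n$. For bounded event times, the same generator remains optimal when dropout depends on the predictors through an unknown hazard of Hölder order $\alpha\ge p/(p+1)$. Below this threshold, no procedure attains the uncensored rate.

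## 1 Introduction

Many analyses call for the whole conditional distribution of a response given predictors $X\in\mathbb R^p$. Generative methods represent it by a function $g(X,Z)$ of the predictors and a noise variable. A common criterion is the Wasserstein distance between the law of $(X,g(X,Z))$ and the joint law of the predictors and the response (Liu et al., 2021). When the response is an event time $T$, right censoring hides part of this joint law, and it hides more at later times.

Several generative methods accommodate censoring; see Zhou et al. (2022) and Pathak et al. (2026). Our starting point is the penalized Wasserstein GAN of Wang, Huang and Ma (2024). It replaces the empirical law of $(X,T)$ by the Kaplan–Meier weighted measure of Stute (1993). Their Proposition 1 states that, under the integrability conditions of Stute (1996), this measure has the Wasserstein rate $n^{-1/(p+1)}$ of uncensored data. Those conditions were designed for root-$n$ limit theorems, and they require censoring to be light near the end of follow-up.

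Optimality is well understood without censoring. Singh and Póczos (2018) and Niles-Weed and Berthet (2022) obtained minimax Wasserstein rates for a single distribution. Park, Moon and Kim (2026) treated conditional generators whose laws are Hölder continuous in the predictors. Tamano and Imaizumi (2026) treated causal targets under overlap and smoothness. With censoring, local Kaplan–Meier estimators go back to Beran (1981), and their rates rely on a smooth conditional law. We know of no minimax result for the joint Wasserstein distance under censoring.

This article asks how much censoring costs in that distance. Let $G(t)$ be the probability that follow-up lasts until time $t$. For $T\in[0,1]$, the minimax risk turns out to be of the order of the smallest $r$ such that
$$\int_0^{1-r}\frac{dt}{G(t)}\le nr^{p+1}.$$
Theorem 1 gives the formula for general tails. It goes beyond the existing results in three respects.

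First, it yields a necessary and sufficient condition for the uncensored rate. For example, let the tail of $T$ be bounded by $(1-t)^\kappa$ and let $G(t)=(1-t)^\gamma$. Stute's variance condition requires $\gamma<\kappa$, and the Kaplan–Meier measure loses the rate once $\gamma>p\kappa$. The rate is attainable exactly when $\gamma<p\kappa+1$.

Second, one generator is optimal for all $G$ and all the tail classes at once. Its analysis rests on an exact identity, which shows that it is nearly unbiased for every law of $(X,T)$.

Third, this generator tolerates predictor-dependent censoring, under which the Kaplan–Meier weights are in general inconsistent. We determine how smooth that dependence must be for the uncensored rate to be attainable.

## 2 Methods

We observe $n$ independent copies of $(X,Y,\Delta)$, where $X\in[0,1]^p$, $Y=\min(T,C)$ and $\Delta=1(T\le C)$. Here $T\in[0,\infty)$ is the event time and $C\in[0,\infty]$ is the censoring time. All laws may have atoms. The noise $Z$ is uniform on $[0,1]$.

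### 2.1 The record generator

**Stage 1.** Write the coordinates of $x$ in binary, with $1=0.11\ldots$ and terminating expansions for the other dyadic rationals. Interleave the digits, and compare points lexicographically. This is the order of the Z-shaped space-filling curve. A *dyadic cube* of side $2^{-l}$ consists of the points that share $l$ given leading digits in each coordinate. Every such cube is an interval of the order. Attach independent uniform variables $V_i$ to the subjects, and sort the pairs $(X_i,V_i)$ by $X_i$ and then by $V_i$.

**Stage 2.** Given a query $(x,z)$, read in order the subjects that come after $(x,z)$. Call a subject a *record* if its observed time strictly exceeds all those read before it. Define $\hat g(x,z)$ as the time of the first uncensored record. If there is none, use the largest time read, or zero if no subject was read.

*Rationale.* The query follows its neighbor on the curve. If that neighbor is censored, the query passes to the next subject still at risk, and so on until an event occurs. The mass of a censored subject thus stays near its predictors. The Kaplan–Meier weights spread this mass over the entire risk set.

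**Remark 1.** Passing mass to later observations is the redistribution scheme of Efron (1967). Malani (1995) used markers to direct the mass. Taylor, Murray and Hsu (2002) imputed from risk sets, and Hsu and Taylor (2009) from risk sets of similar subjects. Borrowing from an adjacent entry of a sorted file is the sequential hot deck (Andridge and Little, 2010), and sorting along a space-filling curve appears in Gerber and Chopin (2015). Our analysis depends on always scanning in the same direction, which makes the bias telescope.

### 2.2 Implementation

The scan keeps a single number $s$, called its *clock*.

> **Algorithm 1.** Set $s=-1$. For each subject $i$ after $(x,z)$, in order:
> 1. If $Y_i\le s$, skip the subject.
> 2. If $Y_i>s$ and $\Delta_i=1$, stop and return $Y_i$.
> 3. If $Y_i>s$ and $\Delta_i=0$, set $s=Y_i$.
>
> If the scan has not stopped, return $\max(s,0)$.

After sorting, one backward pass with a stack gives the outputs for all starting positions in $O(n)$ operations.

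## 3 Statistical Properties

### 3.1 Definition of the risk

Let $W$ be the 1-Wasserstein distance for the maximum norm $\|\cdot\|$ on $\mathbb R^{p+1}$. The Euclidean version differs by a factor of at most $\sqrt{p+1}$. A *procedure* is one of two possibly randomized functions of the data:

- a generator $g$, with loss $W(P_{X,g},P_{X,T})$, where $P_{X,g}$ is the law of $(X,g(X,Z))$ for a new $(X,Z)$;
- a probability measure $\hat F$, with loss $W(\hat F,P_{X,T})$.

Its risk is its expected loss.

Fix $0=\tau_0<\tau_1\le\tau_2\le\cdots$ with $\ell_j=\tau_{j+1}-\tau_j\le1$. Let $\mathcal P_\tau$ be the class of all laws of $(X,T)$ such that
$$P(T>\tau_j)\le2^{-j}\qquad\text{for every }j.$$
After a change of time unit, any law with an exponential tail belongs to such a class. Taking $\tau_j=1$ for all $j\ge1$ gives all laws on $[0,1]^{p+1}$. This is the relevant class when event times are truncated at the end of a study.

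We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$, and $a\asymp b$ if the reverse also holds. Constants are absolute unless stated otherwise, and $1/0=\infty$. The conditions and proofs are collected in the Appendix. This section uses Condition 1: $C$ is independent of $(X,T)$, with $G(t)=P(C\ge t)$.

### 3.2 Connection between records and event times

**Proposition 1.** *Under Condition 1, for every law of $(X,T)$, every dyadic cube $A$ and every Borel set $I\subset[0,t)$,*
$$\big|\mathbb EP_{X,\hat g}(A\times I)-P_{X,T}(A\times I)\big|\le\frac1{(n+1)G(t)}.\tag{1}$$
*Moreover, $P(\hat g(X,Z)>t)\le P(T>t)$ for every $t\ge0$, where the first probability also averages over the data.*

The bound holds even when neighboring subjects have entirely different event-time laws.

### 3.3 Convergence rate

Define
$$r_j=\min\Big\{r\in[0,\ell_j]:\int_{\tau_j}^{\tau_{j+1}-r}\frac{dt}{G(t)}\le n2^{-j}r^{p+1}\Big\},\qquad \mathcal R_n=\sum_{j\ge0}2^{-j}r_j.\tag{2}$$
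The minimum exists by monotone convergence, and it is positive when $\ell_j>0$.

**Theorem 1.** *Under Condition 1, the following hold for all $n\ge1$, $p\ge2$, $G$ and $\tau$.*

*(i) The record generator satisfies $\sup_{\mathcal P_\tau}\mathbb EW(P_{X,\hat g},P_{X,T})\lesssim\mathcal R_n$.*

*(ii) Every procedure has maximal risk at least $\frac3{128}\mathcal R_n$ over $\mathcal P_\tau$, even if it is given $G$, $\tau$ and the law of $X$.*

Since the constants are absolute, $p$, $G$ and $\tau$ may all vary with $n$.

**Corollary 1.** *Assume Condition 1, and fix $p\ge2$, $G$ and $\tau$. The rate $n^{-1/(p+1)}$ is attainable over $\mathcal P_\tau$ if and only if*
$$\sum_{j\ge0}\Big(2^{-jp}\int_{\tau_j}^{\tau_{j+1}}\frac{dt}{G(t)}\Big)^{1/(p+1)}<\infty.\tag{3}$$
*In the following examples, the minimax rate is $n^{-1/(p+1)}$ for $\gamma<\gamma_c$, and otherwise it is as shown.*

| $\tau_j$, $j\ge1$ | $G(t)$ | $\gamma_c$ | $\gamma=\gamma_c$ | $\gamma>\gamma_c$ |
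|---|---|---|---|---|
| $1$ | $(1-t)^\gamma$ | $1$ | $(\log n/n)^{1/(p+1)}$ | $n^{-1/(p+\gamma)}$ |
| $1-2^{-j/\kappa}$ | $(1-t)^\gamma$ | $p\kappa+1$ | $n^{-1/(p+1)}\log n$ | $n^{-(1+\kappa)/(p+\kappa+\gamma)}$ |
| $j$ | $2^{-\gamma t}$ | $p$ | $n^{-1/(p+1)}\log n$ | $n^{-1/(1+\gamma)}$ |

Uniform entry into a study with a fixed closing date gives $G(t)=1-t$. This standard design is exactly critical in the first row, where it reduces the effective sample size from $n$ to $n/\log n$.

Two variants are useful. The first estimates the joint law itself. The second addresses the fact that $\hat g$ ignores its noise when $X$ is continuous.

**Corollary 2.** *Assume Condition 1, and fix $p\ge2$ and $\tau$. Both procedures below have risk $\lesssim\mathcal R_n$ over $\mathcal P_\tau$, with constants depending on $p$ and $\tau_1$.*

*(i) Build $\hat g$ on half of the sample, and take the empirical law of $(X_i,\hat g(X_i,Z_i))$ on the other half, with fresh noise $Z_i$.*

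*(ii) Round all predictors to the centers of dyadic cubes of side $h\asymp n^{-1/(p+1)}$, and let $\tilde g$ be the resulting record generator.*

*In addition, fix a law with $T\le1$ and a function $G$ that is positive on $[0,1)$. Then*
$$\mathbb E\int W\big(P_{\tilde g(x,Z)},P_{T|X=x}\big)\,P_X(dx)\to0.$$

### 3.4 Comparison with the Kaplan–Meier weights

The Kaplan–Meier measure discards the predictors of the censored subjects. It is classical that this can increase asymptotic variance (Robins and Rotnitzky, 1992; Akritas, 1994). In Wasserstein distance it can change the rate.

**Proposition 2.** *Assume Condition 1. Suppose that a procedure uses only $(\Delta_iX_i,Y_i,\Delta_i)_{i\le n}$ and the predictors of the subject with the largest $Y_i$, with ties broken by index. Then its maximal risk over $\mathcal P_\tau$ is at least*
$$\frac{\tau_1}{128}\,\sup_{j\ge0}\min\Big\{2^{-j},\frac1{nG(\tau_{j+1})}\Big\}.$$

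This covers the Kaplan–Meier measure, whether its missing mass is restored by normalization or placed on the largest observation. In the first row of the table, the bound is a positive constant for every $\gamma>0$. In the second row it has order $n^{-\kappa/(\kappa+\gamma)}$, which is polynomially larger than the minimax risk whenever $\gamma>p\kappa$.

**Remark 2.** The objective of Wang, Huang and Ma (2024) also evaluates the generator at the predictors of the censored subjects, so Proposition 2 does not apply to its minimizer. The missing mass can nevertheless affect variable selection.

Suppose that $C\le1$, that $G>0$ on $[0,1)$, and that the conditional hazard of $T$ is at most one. The Kaplan–Meier measure converges to the restriction $\nu$ of $P_{X,T}$ to $\{T<1\}$ (Stute, 1993). Consider the population loss $\sup_f\int f\,d(P_{X,g}-\nu)$ over any class of discriminators with $|f|\le B$ that contains the constant $B$. This loss is at least $BP(T\ge1)$. The generator $g(x,z)=z$ attains the bound, because its density dominates every conditional density of $T$ on $[0,1)$. Thus a generator that uses no predictor, and pays no group Lasso penalty, is optimal whichever predictors are important.

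## 4 Accommodating predictor-dependent censoring

Now let $T\le1$, and let censoring have two sources. One is independent of the subject and has an arbitrary survival function $G$. The other is dropout, whose unknown hazard is bounded by $L$ and is $\alpha$-Hölder in $x$ with constant $L$. This is Condition 2. The law of $(X,T)$ is otherwise unrestricted. Some regularity of the dropout is needed in such problems (Robins and Ritov, 1997), and the next result quantifies it.

**Theorem 2.** *Assume Condition 2 and $p\ge2$. Let $r=r_0$ be given by (2) with $\tau_1=1$.*

*(i) With a constant depending only on $L$, the record generator satisfies*
$$\mathbb EW(P_{X,\hat g},P_{X,T})\lesssim r+\int_0^{1-r}\{nG(t)\}^{-\alpha/p}dt\le r+r^{\alpha(p+1)/p}.$$
*Hence, for $\alpha\ge p/(p+1)$ and every $G$, the minimax risk has order $r$, and $\hat g$ attains it.*

*(ii) Fix $p$, $L$ and $\alpha<p/(p+1)$. For large $n$, every procedure has maximal risk at least $c(n\log n)^{-\alpha/p}$, where $c>0$ depends only on these parameters.*

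In this model, therefore, the uncensored rate is attainable if and only if
$$\int_0^1\frac{dt}{G(t)}<\infty\qquad\text{and}\qquad\alpha\ge\frac p{p+1}.$$

Two cases are not settled sharply. For $\alpha<p/(p+1)$, our bounds differ by a factor $(\log n)^{\alpha/p}$ when $1/G$ is integrable, and possibly by more otherwise. For $p=1$, Theorem 1(ii) remains true, while the proof of Theorem 1(i) gives an extra factor $\log(e\ell_j/r_j)$ in the $j$-th term. We also make no claim that a network trained by gradient methods attains these rates.

## Appendix

### A.1 Conditions

Throughout, $G:[0,\infty)\to[0,1]$ is nonincreasing and left-continuous, with $G(0)=1$.

**Condition 1.** $C$ is independent of $(X,T)$, and $P(C\ge t)=G(t)$.

**Condition 2.** $T\le1$, and $T$ and $C$ are independent given $X$. For $t\in[0,1]$,
$$P(C\ge t\mid X=x)=G(t)e^{-\Lambda(t|x)},\qquad\Lambda(t|x)=\int_0^t\lambda(s|x)\,ds,$$
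where $0\le\lambda\le L$ and $|\lambda(s|x)-\lambda(s|x')|\le L\|x-x'\|^\alpha$. Here $L>0$ and $0<\alpha\le1$.

The maximal risk in Theorem 2 is taken over the law of $(X,T)$ and over $\lambda$, with $G$, $L$ and $\alpha$ given.

### A.2 Supporting lemmas

We first move the problem to the unit interval. If $d_k$ are the interleaved digits of $x$, then $\pi(x)=\sum_kd_k3^{-k}$ is Borel, injective and order preserving. Give the pair $(x,z)$ the *position*
$$P\{\pi(X)<\pi(x)\}+zP(X=x).$$
This is the distributional transform (Rüschendorf, 2009). The position $U_i$ of $(X_i,V_i)$ is uniform, and $X_i=x(U_i)$ almost surely for a fixed monotone map $x(\cdot)$. The positions almost surely reproduce the order of Stage 1. Up to null sets, each dyadic cube corresponds to an interval of positions, and we identify the two.

Given $U=v$, the pair $(T,C)$ has its conditional law given $X=x(v)$. Write $\mathbb E_v$ for the conditional expectation, and put
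$$G_v(s)=P(C\ge s\mid U=v),\qquad S_v(s)=P(T>s\mid U=v).$$
Let $\hat g(u)$ be the output of the scan started at position $u$. Let $Q$ be the law of $(U,T)$, let $\hat Q$ be the law of $(u,\hat g(u))$ for uniform $u$ given the data, and put $D=\hat Q-Q$. The map $(v,y)\mapsto(x(v),y)$ sends $Q$ to $P_{X,T}$ and $\hat Q$ to $P_{X,\hat g}$. We also write $D$ for the difference of these images. For every $A$,
$$D(A\times[0,\infty))=0.\tag{4}$$

Fix $t>0$ and $b\le1$. Let $\phi$ and $\chi$ be bounded Borel functions that vanish on $[t,\infty)$. Start the scan with clock $s$, and let it read only the subjects with positions in $(v,b]$. Put $\Psi(v,s)=\phi(y)$ if it stops at an uncensored record $y$. Otherwise put $\Psi(v,s)=\chi(s')$, where $s'$ is its final clock. Thus $\Psi(v,s)=0$ for $s\ge t$. Let $\psi_N(v,s)$ be the mean of $\Psi(v,s)$ when the whole sample has size $N$.

**Lemma 1.** *Suppose that $T$ and $C$ are independent given $U$. Let $\omega$ be finite, nondecreasing and left-continuous on $[0,t]$, with $\omega(0)=1$, and put $R_v=\omega G_v$. Define a measure $\mu$ on $\{-1\}\cup[0,t)$ and a signed measure $dR_v$ on $[0,t)$ by*
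$$\mu\{s<y\}=\omega(y),\qquad dR_v([0,y))=R_v(y)-1\qquad(0\le y\le t).$$
*Then, for $N\ge0$ and $0\le a\le a'\le b$,*
$$\int_a^{a'}\{\psi_N(v,-1)-\mathbb E_v\phi(T)\}\,dv=\int\frac{\psi_{N+1}(a',s)-\psi_{N+1}(a,s)}{N+1}\,\mu(ds)+\int_a^{a'}\rho(v)\,dv,\tag{5}$$
*where*
$$\rho(v)=\mathbb E_v\int_{[0,t)}1(s<T)\{\phi(T)-\psi_N(v,s)\}\,dR_v(s).$$

*Proof.* Take $N+1$ subjects and put $\Phi(v)=\int\Psi(v,s)\mu(ds)$. This is a right-continuous step function. Hence $\Phi(a)-\Phi(a')$ is the sum of $\Phi(U_i-)-\Phi(U_i)$ over $U_i\in(a,a']$. Subject $i$ affects only the clocks $s<Y_i$, so its term equals
$$1(Y_i<t)\,\omega(Y_i)\{\Delta_i\phi(Y_i)+(1-\Delta_i)\Psi(U_i,Y_i)\}-\int1(s<Y_i)\Psi(U_i,s)\,\mu(ds).$$
Given $(U_i,T_i,C_i)$, the function $\Psi(U_i,\cdot)$ depends only on the other $N$ subjects, and its mean is $\psi_N(U_i,\cdot)$. Therefore the mean of this term given $U_i=v$ is
$$\mathbb E_v[R_v(T)\phi(T);T<t]-\psi_N(v,-1)-\int_{[0,t)}S_v(s)\psi_N(v,s)\{\omega(s)\,dG_v(s)+G_v(s+)\,d\omega(s)\}.$$
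Here $-dG_v$ is the conditional law of $C$, and we used $P(Y>s\mid U=v)=S_v(s)G_v(s+)$. By the product rule, the measure in braces is $dR_v$. The mean is thus $\mathbb E_v\phi(T)-\psi_N(v,-1)+\rho(v)$. Integrating over $v\in(a,a']$ and summing over the $N+1$ subjects gives (5). ∎

Say that a Borel set $I\subset[0,\infty)$ is *decided at $t$* if its indicator is constant on $[t,\infty)$. Let $\mathbb E^\circ$ denote expectation when the sample size $N$ is Poisson with mean $n$. Note that $\mathbb E^\circ(N+1)^{-1}\le1/n$. For an interval $A$, let $A'$ and $A''$ be its parts on the two sides of $1/2$, and put
$$\beta(A\times I)=|\mathbb E^\circ D(A'\times I)|+|\mathbb E^\circ D(A''\times I)|.$$

**Lemma 2.** *In the setting of Lemma 1, suppose that every $R_v$ is nondecreasing, and put $\varepsilon=\omega(t)/n$. If $A$ is an interval, $I$ is decided at $t$, and $B=A\times I$, then*
$$\mathbb E|D(B)|\lesssim\sqrt{\varepsilon Q(B)}+\varepsilon+\beta(B).$$

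*Proof.* By splitting $A$, we may assume that it lies on one side of $1/2$. For $u<b$, let $O_{u,b}$ be the event that the scan from $u$, after reading $(u,b]$, has not stopped and has clock below $t$. Apply (5) on $[0,b]$ with $\phi=0$ and $\chi(s)=1(s<t)$. Then $\rho\le0$, so
$$\int_0^bP^\circ(O_{u,b})\,du\le\omega(t)\,\mathbb E^\circ(N+1)^{-1}\le\varepsilon.\tag{6}$$

Put $\xi_u=1\{\hat g(u)\in I\}$, so that $\hat Q(B)=\int_A\xi_u\,du$. Both $O_{u,b}$ and $\xi_u1(O_{u,b}^c)$ are determined by the subjects in $(u,b]$, because a clock of at least $t$ forces an output of at least $t$. Under Poisson sampling, both are therefore independent of $\xi_b$. Hence
$$\operatorname{Cov}^\circ(\xi_u,\xi_b)=\operatorname{Cov}^\circ\big(\xi_u1(O_{u,b}),\xi_b\big)\le P^\circ(O_{u,b})\,\mathbb E^\circ\xi_b.$$
Integrating over $u<b$ in $A$ and using (6) gives
$$\operatorname{Var}^\circ\hat Q(B)\le2\varepsilon\,\mathbb E^\circ\hat Q(B)\le2\varepsilon\{Q(B)+\beta(B)\}.$$
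This proves the assertion with $\mathbb E^\circ$ in place of $\mathbb E$.

To return to fixed $n$, let $b$ be the right endpoint of $A$. Put
$$H=\int_A\xi_u1(O_{u,b}^c)\,du,\qquad M=\int_A1(O_{u,b})\,du.$$
Since $H\le\hat Q(B)\le H+M$,
$$|D(B)|\le|H-Q(B)|+M\le|D(B)|+2M.$$
The middle expression depends only on the subjects in $A$. Given their number, these subjects have the same law under both sampling schemes. With $q=|A|\le1/2$, Stirling's formula gives, for $k\le n$,
$$\frac{P\{\mathrm{Bin}(n,q)=k\}}{P\{\mathrm{Poi}(nq)=k\}}=\frac{P\{\mathrm{Poi}(n-nq)=n-k\}}{P\{\mathrm{Poi}(n)=n\}}\lesssim1.$$
Thus $\mathbb E|D(B)|\lesssim\mathbb E^\circ|D(B)|+2\mathbb E^\circ M$, and $\mathbb E^\circ M\le\varepsilon$ by (6). ∎

### A.3 Proof of Proposition 1

Let $t>0$ and $G(t)>0$. In Lemma 1 take $\omega=1/G$, $b=1$, $\phi=1_I$ and $\chi(s)=\phi(s\vee0)$. Then $R_v\equiv1$, so $\rho=0$. The left side of (5) is $\mathbb ED((a,a']\times I)$. Since $0\le\psi_{N+1}\le1$ and $\mu$ has mass $1/G(t)$, we obtain (1) for every interval of positions and every sample size. By (4), it extends to every $I$ decided at $t$. In particular,
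$$\beta(A\times I)\le\frac2{nG(t)}.\tag{7}$$

Next take $I=[0,t)$, $a=0$ and $a'=1$. For $s<t$ we have $\psi_{n+1}(1,s)=1\ge\psi_{n+1}(0,s)$, so the right side of (5) is nonnegative. This gives $P(\hat g\ge t)\le P(T\ge t)$. If $G(t)=0$, then $\hat g<t$ almost surely, and the same inequality is trivial. Taking right limits in $t$ completes the proof. ∎

### A.4 Proof of Theorem 1

The upper bound combines Lemma 2 with the usual dyadic chaining; see Weed and Bach (2019). The lower bound uses Assouad's method.

*Step 1. Decomposition in time.* For a 1-Lipschitz function $f$, put
$$f_j(x,y)=f(x,y\wedge\tau_{j+1})-f(x,y\wedge\tau_j).$$
Both laws have finite means and are carried by $\{y\le\sup_j\tau_j\}$. By (4) and dominated convergence, $\int f\,dD=\sum_j\int f_j\,dD$. By Kantorovich duality, it suffices to show that
$$\mathbb E\sup_f\Big|\int f_j\,dD\Big|\lesssim2^{-j}r_j.\tag{8}$$
Fix $j$ with $\ell_j>0$, and write $a=\tau_j$, $\ell=\ell_j$, $r=r_j$ and $m=2^{-j}$. Proposition 1 gives
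$$\mathbb E(\hat Q+Q)\{y>a\}\le2m.\tag{9}$$
Since $|f_j|\le\ell\,1(y>a)$, this proves (8) when $\ell<4r$. Assume from now on that $\ell\ge4r$.

*Step 2. Chaining.* Put $h_k=2^{-k}\ell$, and choose $K$ with $4r\le h_K<8r$. At level $k\le K$, cut $(a,\infty)$ at the points $a+ih_k$ for $1\le i<2^k$, assigning each cut point to the interval on its right. Partition $[0,1]^p$ into dyadic cubes whose side lies in $[h_k,2h_k)$. There are at most $h_k^{-p}$ cubes.

Let $\mathcal B_k$ be the family of products of these cubes and intervals. These partitions are nested, and $f_j$ oscillates by at most $4h_k$ on each member of $\mathcal B_k$. Approximate $f_j$ at each level by its value at one point of each box, and telescope over the levels. Using $|f_j|\le h_0$ at level zero, we obtain
$$\sup_f\Big|\int f_j\,dD\Big|\le8\sum_{k=0}^Kh_k\sum_{B\in\mathcal B_k}|D(B)|+4h_K(\hat Q+Q)\{y>a\}.\tag{10}$$

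*Step 3. Summation over the boxes.* Fix $k\le K$ and write $h=h_k$. For $i<2^k$, the $i$-th time interval is decided at $t_i=a+ih$. The last one is decided at $t_{2^k}=a+\ell-h/2$. The intervals $[t_i,t_i+h/4]$ are disjoint and lie in $[a,a+\ell-r]$. Since $1/G$ is nondecreasing, (2) gives
$$h^{-p}\sum_i\frac1{nG(t_i)}\le\frac4{nh^{p+1}}\int_a^{a+\ell-r}\frac{dt}{G(t)}\le4m\Big(\frac rh\Big)^{p+1}.\tag{11}$$
Apply Lemma 2 to each box with $\omega=1/G$, and use (7). Since $\sum_{B\in\mathcal B_k}Q(B)\le m$, the Cauchy–Schwarz inequality and (11) yield
$$\sum_{B\in\mathcal B_k}\mathbb E|D(B)|\lesssim m(r/h)^{(p+1)/2}\le m(r/h)^{3/2}.$$
The geometric sum $\sum_{k\le K}h_k(r/h_k)^{3/2}$ is $\lesssim r$. Together with (9) and (10), this proves (8), and hence part (i).

*Step 4. A family of laws for the lower bound.* Keep finitely many indices $j$ with $\ell_j>0$, and put $\delta_j=r_j/2$. A *site* of index $j$ is a pair $e=(x_e,t_e)$ with
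$$x_e\in(\delta_j\mathbb Z)^p\cap[0,1]^p,\qquad t_e=\tau_{j+1}-i\delta_j>\tau_j\quad\text{for some integer }i\ge1.$$
The spatial grid has at least $\delta_j^{-p}$ points, and the intervals $[t_e-\delta_j,t_e]$ cover $[\tau_j,\tau_{j+1}-\delta_j]$. Since $\delta_j$ violates the inequality in (2), the sites of index $j$ satisfy
$$\sum_e\frac1{nG(t_e)}\ge\frac1{n\delta_j^{p+1}}\int_{\tau_j}^{\tau_{j+1}-\delta_j}\frac{dt}{G(t)}>2^{-j}.$$
We can therefore give them weights $0\le w_e\le1/\{4nG(t_e)\}$ with sum $2^{-j}/4$.

For a binary vector $\sigma$, let $P_\sigma$ put mass $w_e$ at $(x_e,t_e+\sigma_e\delta_j/2)$ for every site $e$, and put the remaining mass at the origin. The mass of index $j$ lies at times in $(\tau_j,\tau_{j+1})$, so $P_\sigma\in\mathcal P_\tau$. The law of $X$ does not depend on $\sigma$. On this family, every procedure of either kind is thus an estimator $\hat F$ of $P_\sigma$.

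*Step 5. Testing.* Put
$$\varphi_e(x,y)=\big(\delta_j/2-\|(x,y)-(x_e,t_e+\delta_j/2)\|\big)_+.$$
These functions are positive on disjoint balls, so every sum $\sum_e\pm\varphi_e$ is 1-Lipschitz. Also $\int\varphi_e\,dP_\sigma=\sigma_ew_e\delta_j/2$. Hence
$$W(\hat F,P_\sigma)\ge\sum_e\Big|\int\varphi_e\,d\hat F-\sigma_ew_e\delta_j/2\Big|.$$
Changing $\sigma_e$ alters the observation of a subject only if the subject belongs to site $e$ and has $C\ge t_e$. The two sample laws are therefore within $nw_eG(t_e)\le1/4$ in total variation. For uniformly distributed $\sigma$, the term of $e$ thus has mean at least $\frac38w_e\delta_j/2$. The sites of index $j$ together contribute at least $\frac3{128}2^{-j}r_j$. Letting the set of indices grow proves part (ii). ∎

### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* Put $J_j=\int_{\tau_j}^{\tau_{j+1}}dt/G(t)$. By (2),
$$2^j\int_{\tau_j}^{\tau_{j+1}-r_j}\frac{dt}{G(t)}\le nr_j^{p+1}\le2^jJ_j.$$
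As $n$ grows, $r_j$ decreases. Either $r_j\to0$ or $nr_j^{p+1}\to\infty$, and in both cases $nr_j^{p+1}\to2^jJ_j$. By the upper bound and Fatou's lemma, $n^{1/(p+1)}\mathcal R_n$ converges to the sum in (3).

The first row of the table follows by integrating $(1-t)^{-\gamma}$. In the other rows, $G$ varies by a bounded factor on each $[\tau_j,\tau_{j+1}]$. With constants depending on the parameters, this gives
$$r_j\asymp\min\Big\{\ell_j,\Big(\frac{2^j\ell_j}{nG(\tau_j)}\Big)^{1/(p+1)}\Big\}.$$
Put $u=2^{-j/\kappa}$. In the second and third rows respectively, $2^{-j}r_j$ has order
$$\min\big\{u^{1+\kappa},(u^{1+p\kappa-\gamma}/n)^{1/(p+1)}\big\}\qquad\text{and}\qquad\min\big\{2^{-j},(2^{j(\gamma-p)}/n)^{1/(p+1)}\big\}.$$
The two entries of the minimum cross at $u^{p+\kappa+\gamma}=1/n$ and at $2^{j(1+\gamma)}=n$, respectively. Summing on each side of the crossing gives the table. ∎

*Corollary 2.* From (2), $\mathcal R_{\lceil n/2\rceil}\le2\mathcal R_n$. Also $nr_0^{p+1}\ge\tau_1-r_0$, so $\mathcal R_n\ge(\tau_1/2)n^{-1/(p+1)}$.

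For (i), we use Theorem 1 of Fournier and Guillin (2015). For a law on $\mathbb R^d$, $d\ge3$, with second moment $M_2$, it bounds the expected Wasserstein error of the empirical law of $N$ draws by $c_dM_2^{1/2}N^{-1/d}$. Apply this to $P_{X,\hat g}$, conditionally on the first half of the sample. Proposition 1 bounds $\mathbb EM_2$ by a constant depending on $p$. Theorem 1 and the triangle inequality finish the proof.

For (ii), apply Theorem 1 to the rounded predictors. Undoing the rounding adds at most $h$ to the loss.

For the last assertion, fix $t\in(0,1)$ and put $\delta=h^{-p}/\{nG(t)\}$, which tends to zero. Let $A(x)$ be the cube containing $x$. The law of $\tilde g(x,Z)$ is constant on each cube, so Lemma 2 and (7) give
$$\mathbb E\int\big|P_Z\{\tilde g(x,Z)<t\}-P\{T<t\mid X\in A(x)\}\big|\,P_X(dx)=\sum_A\mathbb E|D(A\times[0,t))|\lesssim\sqrt\delta+\delta.$$
By martingale convergence, $P\{T<t\mid X\in A(x)\}$ tends to $P(T<t\mid X=x)$ in $L^1(P_X)$. On the line, $W$ is the $L^1$ distance between distribution functions. Integration over $t$ and dominated convergence complete the proof. ∎

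### A.6 Proof of Proposition 2

Fix $j$, and put $t=\tau_{j+1}$ and $m=\frac12\min[2^{-j},1/\{nG(t)\}]$. Let $P_0$ and $P_1$ both put mass $(1-m)/2$ at each of $(\mathbf 0,0)$ and $(\mathbf 1,0)$. The remaining subjects, called late, have $T=t$. Under $P_0$ they have $X=\mathbf 0$. Under $P_1$ they have $X=\mathbf 0$ or $X=\mathbf 1$ with equal probabilities. Both laws belong to $\mathcal P_\tau$.

Couple the two samples so that only the predictors of late subjects can differ. With probability at least $1-nmG(t)\ge1/2$, all late subjects are censored. Given this, the subject with the largest $Y_i$ has the same predictors in both samples with probability at least $1/2$. So, using the same randomization, the procedure gives the same output with probability at least $1/4$.

Let $f(x,y)=\{\min(x_1,y)\}_+$. Then $\int f\,dP_0=0$ and $\int f\,dP_1\ge m\tau_1/2$. Put $q=\int f\,d\hat F$ for an estimator, and $q=\mathbb E_Zf(\mathbf 1,g(\mathbf 1,Z))$ for a generator. In either case, the loss is at least $q/4$ under $P_0$ and at least $(m\tau_1/2-q)_+$ under $P_1$. When the outputs agree, the losses sum to at least $m\tau_1/8$. The larger of the two risks is therefore at least $m\tau_1/64$. ∎

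### A.7 Proof of Theorem 2

*Part (i).* Constants may depend on $L$. We follow Steps 1–3 of A.4 with the single index $j=0$, for which (9) is trivial. Lemma 2 applies with $\omega(s)=e^{Ls}/G(s)$, because $R_v(s)=\exp\{Ls-\Lambda(s|x(v))\}$ is nondecreasing. Only (7) is unavailable. Hence
$$\mathbb EW(P_{X,\hat g},P_{X,T})\lesssim r+\sum_{k=0}^Kh_k\sum_{B\in\mathcal B_k}\beta(B),\tag{12}$$
where $h_k=2^{-k}\ge4r$. The sum is empty if $r>1/4$.

Fix $k$, and put $h=h_k$ and $t=1-h/2$. All time intervals of level $k$ are decided at $t$. By (11), $\{nG(t)\}^{-1/p}\le r$. We can therefore choose a dyadic side length $\eta\le h$ with
$$\{nG(t)\}^{-1/p}\le\eta<2\{nG(t)\}^{-1/p}.$$
List the centers $x_1,x_2,\ldots$ of all dyadic cubes of side $\eta$ in the order of the curve. At most $2^{(l+1)p}$ consecutive pairs have a smallest common dyadic cube of side $2^{-l}$. Thus
$$\sum_i\|x_{i+1}-x_i\|^\alpha\le\sum_{l:\,2^{-l}>\eta}2^{(l+1)p-l\alpha}\le4\eta^{\alpha-p}.\tag{13}$$

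On the positions belonging to the $i$-th small cube, we use Lemma 1 with $\omega_i=e^{\Lambda(\cdot|x_i)}/G$. Let $\mu_i$ be the corresponding measure. For $v$ in that cube, Condition 2 gives
$$\|dR_v\|_{TV}\lesssim\eta^\alpha,\qquad\|\mu_i\|_{TV}\lesssim\frac1{G(t)},\qquad\|\mu_{i+1}-\mu_i\|_{TV}\lesssim\frac{\|x_{i+1}-x_i\|^\alpha}{G(t)}.\tag{14}$$
For the last bound, write $\omega_{i+1}-\omega_i=w/G$ and note that $\sup|w|+\int|w'|\lesssim\|x_{i+1}-x_i\|^\alpha$.

After cutting at $1/2$, the cubes of side $h$ give at most $h^{-p}+1$ intervals $A$. For each of them,
$$\sum_I|\mathbb E^\circ D(A\times I)|=\mathbb E^\circ\int1_A(v)\phi(y)\,dD$$
for a deterministic function $\phi$ with $|\phi|\le1$ that is constant on $[t,\infty)$. By (4) we may subtract that constant, after which $|\phi|\le2$.

Apply (5), with $b=1$ and $\chi(s)=\phi(s\vee0)$, to the intersection of $A$ with each small cube. Sum the boundary terms by parts, and then sum over $A$. By (13) and (14),
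$$\sum_{B\in\mathcal B_k}\beta(B)\lesssim\frac{h^{-p}+\eta^{\alpha-p}}{nG(t)}+\eta^\alpha\lesssim\Big(\frac rh\Big)^{p+1}+\{nG(t)\}^{-\alpha/p}.$$
The first term contributes $\lesssim r$ to (12). The intervals $[1-h_k/2,1-h_k/4)$ are disjoint subsets of $[0,1-r]$, so the second contributes $\lesssim\int_0^{1-r}(nG)^{-\alpha/p}$. By Jensen's inequality and (2), this integral is at most $r^{\alpha(p+1)/p}$. Optimality for $\alpha\ge p/(p+1)$ follows from Theorem 1(ii), since $\lambda=0$ is allowed.

*Part (ii).* This is an application of the moment matching method of Wu and Yang (2016), which Zeng et al. (2024) used for a related causal problem. We include the details to verify the threshold. We may take $G\equiv1$, since a procedure can add independent censoring to the data itself. Put
$$d=\lceil2\log n\rceil,\quad M=4000nd,\quad\epsilon=M^{-\alpha/p},\quad\theta=\min(1,L/4).$$

*Step 1. Two priors.* No polynomial $q$ of degree at most $d$ is within $1/8$ of $1/z$ on $[1,17d^2]$. Indeed, such a $q$ would have $|q|\le9/8$, so Markov's inequality for derivatives would give $|q'|\le9/64$. But it would also have $q(1)-q(2)\ge1/4$. By the Hahn–Banach theorem, there is a signed measure $\sigma$ of total variation one on this interval that annihilates these polynomials and satisfies $\zeta:=\int z^{-1}d\sigma\ge1/8$.

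Draw $z_1,\ldots,z_M$ independently from $z^{-1}|\sigma|(dz)$, with the remaining mass at zero. Put $c_k=1(z_k\ge1)$. Under the prior $\pm$, let $\xi_k=\pm(d\sigma/d|\sigma|)(z_k)$, with $\xi_k=1$ if $z_k=0$. Put $o_k=\theta(1+\epsilon\xi_k)$.

Choose $M$ grid points $x_k$ at mutual distances at least $M^{-1/p}$. Let the law of $(X,T)$ be proportional to the masses
$$(1+o_k)c_k\ \text{ at }(x_k,1),\qquad(1+o_k)(z_k-c_k)\ \text{ at }(x_k,1/2).$$
(The event that all $z_k$ vanish has probability tending to zero.) Let the dropout hazard be
$$\lambda(s|x_k)=\frac{2o_k}{1+(1-2s)o_k}\,1(s<1/2).$$
Its values lie in $[0,4\theta]$ and differ by at most $4\theta\epsilon$ between grid points. By Hölder extension and truncation, it extends to a hazard satisfying Condition 2. The odds of dropout at $x_k$ are $o_k$. The time of a dropout is uniform on $[0,1/2]$, so it carries no further information.

We have $\mathbb Ez_k=1$, $\mathbb E\xi_kz_k=0$ and $\mathbb E\xi_kc_k=\pm\zeta$. By Chebyshev's inequality, the random law satisfies
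$$P(T=1)=\mathbb Ec_1\pm\frac{\theta\epsilon\zeta}{1+\theta}+O_P(d^2M^{-1/2}).\tag{15}$$
The remainder is $o_P(\epsilon)$, because $\alpha/p<1/3$.

*Step 2. The priors cannot be distinguished.* Put $\nu=4n/M$. Draw a Poisson number of subjects with mean $\nu\sum_k(1+o_k)z_k$. This number exceeds $2n$ with probability tending to one.

At $x_k$, the numbers of events at $1$, events at $1/2$ and dropouts are independent Poisson variables with means $\nu c_k$, $\nu(z_k-c_k)$ and $\nu o_kz_k$. For $z\ge1$, the probability of the counts $(i,j,l)$ is
$$\frac{\nu^{i+j+l}(z-1)^j(oz)^l}{i!\,j!\,l!}\,e^{-\nu(1+o)z}.$$
The difference between the two mixtures is obtained by subtracting the values at $\xi=\pm1$ and integrating against $\sigma(dz)/z$.

Expand in powers of $\nu$. The coefficient of $\nu^N$ is a polynomial of degree at most $N$ in $(z,\xi z)$. Its difference at $\xi=\pm1$ is thus divisible by $z$, and all terms with $N\le d$ integrate to zero. For $N>d$, the absolute values of the terms of order $N$, summed over $(i,j,l)$, are at most
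$$\frac{\{2\nu(1+o)z\}^N}{N!}\le\frac{(102\nu d^2)^N}{N!}\le\frac{(d/e^2)^N}{N!}\le e^{-N}.$$
Under either mixture, the counts are independent across $k$. The two mixtures are therefore within $Me^{-d}\to0$ in total variation.

*Step 3. Conclusion.* Here $\mathbb ET=\{1+P(T=1)\}/2$. By (15) and Step 2, every estimator of $\mathbb ET$ from $2n$ subjects has maximal mean absolute error $\gtrsim\theta\epsilon$ for large $n$. Otherwise it would distinguish the two priors.

A procedure based on $n$ subjects with maximal risk $R$ gives such an estimator with error at most $R+n^{-1/2}$. For a measure, integrate the time coordinate clipped to $[0,1]$. For a generator, average its clipped outputs at the predictors of $n$ further subjects. Since $n^{-1/2}=o(\epsilon)$, we obtain $R\gtrsim\theta\epsilon\asymp\theta(n\log n)^{-\alpha/p}$. ∎
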